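# Lifted Weighted Model Integration with Coupled Weights: A Two-Variable Dichotomy over Ordered Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted first-order model integration (WFOMI) supports exact inference in relational models with real-valued attributes. Its known polynomial-time guarantee excludes weights that couple two individuals, such as $w(p(x,y))=f(a(x),b(y))$. We replace this exclusion by a structural condition, for two-variable logic with counting over ordered domains. Each model determines a digraph that records which pairs have a weight depending on which individual. If these digraphs omit some oriented bipartite graph, then WFOMI for a fixed theory with polynomial weights is computable in time polynomial in the domain size. We also prove a converse for order-free, function-free sentences with polynomial weights of the form above. For these the condition is decidable, and whenever it fails, some refinement of the theory is $\#P_1$-hard. A refinement moves the weights to sub-predicates and adds constraints, which may use the order and cardinalities.

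## 1 INTRODUCTION

Probabilistic relational models describe large populations with a few rules, and lifted inference aims to answer queries about them in time polynomial in the population size. In discrete domains, weighted first-order model counting (WFOMC) achieves this for the two-variable fragment [Van den Broeck et al., 2014]. It still does so with counting quantifiers [Kuželka, 2021] and a linear order [Tóth and Kuželka, 2023, Tóth et al., 2026]. Feldstein and Belle [2021] combined lifting with weighted model integration [Belle et al., 2015] to obtain WFOMI. Their Theorem 2 gives polynomial-time inference on compiled circuits with rational weight functions, provided that the function symbols in each weight share the same variables.

This leaves two limitations. The first is that the strength of a relationship cannot depend on the attributes of both participants. Their Remark 1 and Example 2 explain why: under $w(p(x,y))=f(a(x),b(y))$ the integral does not factor over individuals.

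The second is that the failure to factor is not a lower bound. It does not tell us which theories with such weights are hard.

**Results** We present three results. First, we define *tame* theories by a forbidden oriented bipartite subgraph. Every fixed tame two-variable theory with polynomial weights has polynomial-time WFOMI, even with counting quantifiers, cardinality constraints and a linear order (Theorem 1). Separable rational weights are handled to any requested precision. Second, tameness is the exact boundary for order-free, function-free sentences with polynomial weights $f(a(x),b(y))$. Either such a theory is tame and all its refinements are tractable, or one of its refinements is $\#P_1$-hard, and we can decide which (Theorem 2). The hard refinement uses the order and cardinality constraints. Third, with constant weights as part of the input, hardness already occurs without order or counting (Proposition 1).

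Section 2 fixes the language and Section 3 gives an example. Section 4 presents the algorithm and Section 5 the converse. Section 6 discusses related work and Section 7 concludes. The proofs are in the appendix.

## 2 PRELIMINARIES

### 2.1 WEIGHTED FIRST-ORDER MODEL INTEGRATION

The domain is $[n]=\{1,\dots,n\}$ with its natural order. Predicates and function symbols are unary or binary. Each function symbol ranges over a nondegenerate compact interval with rational endpoints. The *attributes* of an element $u$ are the values $a(u)$ and $g(u,u)$. Those of a pair of distinct elements are the values $g(u,v)$ and $g(v,u)$.

An *SMT atom* is a linear comparison with rational coefficients, either in the attributes of one logical variable or in terms of the form $g(x,y)$, $g(y,x)$. Sentences are built from predicates, SMT atoms, $x=y$ and $x<y$, using two variables and the quantifiers $\exists^{\ge k}$.

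A *theory* $(\Delta,w)$ is a sentence together with weights $w(P)$ and $w(\neg P)$ for each predicate $P$. A weight is a function of the attributes of the arguments of $P$ and of their pair. An SMT atom is weighted by naming it with a predicate. We consider two kinds of weights.

- A *polynomial* weight has rational coefficients and is written in expanded form.
- A *separable rational* weight is a polynomial divided by a product of polynomials that have no zero on the ranges. Each factor of the denominator involves only attributes of $x$, only attributes of $y$, or only attributes of the pair.

**Definition 1** (WFOMI, after Feldstein and Belle [2021])**.**
$$\mathrm{WFOMI}(\Delta,w,n)=\int\sum_{M\models\Delta}\ \prod_{l\in M}w(l).$$
*The integral is over all attributes, the sum is over interpretations of the predicates, and the product is over true ground literals.*

By a *model* we mean an interpretation together with attribute values. A theory may also carry *cardinality constraints* $|P|=k$. The theory is fixed, and the input consists of $n$ and these numbers $k$ in unary. The class $\#P_1$ is $\#P$ on unary inputs [Valiant, 1979]. Hardness refers to polynomial-time Turing reductions.

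### 2.2 NORMAL FORM AND TYPES

Naming quantified subformulas by fresh unary predicates of weight 1 gives the standard normal form
$$\forall x\forall y\,\psi(x,y)\ \wedge\ \bigwedge_{i=1}^{q}\forall x\Big(W_i(x)\leftrightarrow\exists^{\ge k_i}y\,\big(y\ne x\wedge\varphi_i(x,y)\big)\Big),\tag{1}$$
where $\psi$ and the $\varphi_i$ are quantifier-free and $k_i\ge1$. Every model has exactly one expansion to the new predicates. We call $v\neq u$ an *$i$-witness* of $u$ if $\varphi_i(u,v)$ holds, and we put $K=1+\sum_ik_i$.

A *1-type* $\sigma$ gives truth values to the predicate and SMT atoms in $x$ alone. A *2-type* $\tau$ does so for those containing both $x$ and $y$. The *cell* of a type is the set of attribute values satisfying its SMT literals. We keep only types with a nonempty cell, and only 1-types that satisfy $\psi(x,x)$. Let $\gamma$ be the number of 1-types.

A 2-type $\tau$ is *allowed* for $(\sigma,\sigma')$ if $\sigma(x)$, $\sigma'(y)$, $\tau$ and $x<y$ together make $\psi(x,y)\wedge\psi(y,x)$ true. It is *free* if, in addition, it never gives an $i$-witness to an endpoint whose 1-type contains $\neg W_i$. For an order-free sentence the condition $x<y$ is irrelevant.

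### 2.3 KNOWN RESULTS

**Fact 1** [Kuang et al., 2025, Lemma 3.2]**.** *There are a finite set of tiles, horizontal and vertical compatibility relations, and tiles $t_1,\dots,t_4$ for which the following problem is $\#P_1$-hard. Given $p_1,p_2\geq1$ in unary, count the tilings of the square of side $p_1+p_2+2$ whose first row is $t_1t_2t_3^{p_1}t_4^{p_2}$.*

**Fact 2** [Kuang et al., 2025, Theorem 3.5]**.** *There is a two-variable sentence without counting quantifiers whose WFOMC is $\#P_1$-hard when two of its predicates are required to be linear orders. The constant weights are part of the input.*

**Fact 3** [Kopczyński and Tan, 2015, Theorem 2.1 in its many-sorted form]**.** *For an order-free, function-free two-variable sentence with counting, consider the vectors formed by the cardinalities of the unary predicates and the domain size in its finite models. They form an effectively computable semilinear set, that is, a finite union of sets $\mathbf v_0+\mathbb N\mathbf v_1+\dots+\mathbb N\mathbf v_j$.*

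## 3 MOTIVATING EXAMPLE

Let $b(x)$ be the body mass index of $x$, the attribute used by Feldstein and Belle [2021]. Suppose that
$$\forall x\,\exists^{\le2}y\ \mathit{parent}(x,y),\qquad w(\mathit{parent}(x,y))=1+b(x)b(y).$$
A person may have any number of children, so one attribute can occur in linearly many factors. A single model can link all $n$ integration variables, and the earlier theorem does not apply.

Draw an arc $u\to v$ whenever a weight on the pair $\{u,v\}$ uses an attribute of $u$. Here any $s$ people span at most $2s$ adjacent pairs, so no orientation of $K_{5,5}$ appears. Table 1 shows that dense relations can omit a subgraph too. Whether they do depends on both the axiom and the weight.

*Table 1: Subgraphs omitted by five theories.*

| Axiom | $w(R(x,y))$ | Omitted oriented bipartite graph |
|---|---|---|
| $\forall x\exists^{\le2}y\,R(x,y)$ | any | any orientation of $K_{5,5}$ |
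| $R(x,y)\to x<y$ | $b(x)$ | directed 4-cycle |
| $R(x,y)\to\mathit{doctor}(x)\wedge\neg\mathit{doctor}(y)$ | $b(y)$ | directed path with two arcs |
| $R(x,y)\to\mathit{doctor}(x)\wedge\neg\mathit{doctor}(y)$ | $b(x)b(y)$ | none |
| $R$ is a tournament | $b(x)$ | none |

## 4 LIFTED WMI WITH COUPLED WEIGHTS

**Definition 2** (Tameness)**.** *A literal on two distinct elements $u,v$* reads *$u$ if an attribute of $u$ occurs in its weight. The digraph $D(M)$ of a model $M$ has an arc $u\to v$ if some true literal on $\{u,v\}$ reads $u$. A theory is* tame *if some orientation of a finite bipartite graph is a subgraph of no $D(M)$.*

Subgraphs need not be induced, and cardinality constraints are ignored in this definition.

### 4.1 STRUCTURE OF TAME THEORIES

Call $(\sigma,\sigma')$ *two-sided* if some free 2-type for it reads $x$ and some free 2-type for it reads $y$. The two 2-types may coincide.

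**Lemma 1.** *For a tame theory there is a constant $t$ with the following property. In every model, if the 1-types of $u<v$ form a two-sided pair, then $u$ or $v$ is* extreme*, meaning that it is among the first $t$ or the last $t$ elements of its 1-type.*

Apart from boundedly many pairs per element, the 1-types therefore determine a single endpoint on which the weight of a pair can depend. To express this algebraically, we give each element $u$ two tuples of formal variables of fixed length. The variables $\mathbf X_u$ stand for functions of its attributes. The variables $\mathbf Z_u$ mark its exceptional pairs.

**Lemma 2.** *For a tame theory with polynomial or separable rational weights and no cardinality constraints, there are a finite set $C$ of colours and a constant $d$ such that*
$$\mathrm{WFOMI}(\Delta,w,n)=\sum_{c:[n]\to C}\Big(\bigotimes_{u}\Lambda_u\Big)\prod_{u<v}r_{c(u)c(v)}(u,v),\tag{2}$$
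*where:*

1. *$r_{cc'}(u,v)$ is a fixed polynomial. It is the sum of one variable from $\mathbf X_u\cup\mathbf X_v$, its* leading variable*, and of terms that each contain a variable from $\mathbf Z_u\cup\mathbf Z_v$.*
2. *$\Lambda_u$ is a linear functional on polynomials in $\mathbf X_u,\mathbf Z_u$. It is determined by $c(u)$ and the colour counts of $[u]$ and $[n]$.*
3. *$\Lambda_u$ vanishes on monomials of $\mathbf Z_u$-degree above $d$. On any monomial, its value is zero or, up to sign, an integral over the cell of one 1-type.*

### 4.2 COMPUTATION OF WFOMI

Divide $r_{cc'}$ by its leading variable to obtain $1+s_{cc'}$. The truncated logarithm of $1+s_{cc'}$ has finitely many terms, each a function of $u$ times a function of $v$. So there are vectors $\mathbf A_c,\mathbf B_c$ of Laurent polynomials, of fixed length, with
$$\sum_{j=1}^{2d}\frac{(-1)^{j-1}}{j}\,s_{cc'}(u,v)^j=\mathbf A_c(u)\cdot\mathbf B_{c'}(v).\tag{3}$$
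One coordinate for each term of each pair $(c,c')$ suffices. We extend $\Lambda_u$ by zero on monomials with a negative exponent.

Fix the colour counts $\mathbf n$ of $[n]$. Suppose that element $m$ has colour $c$ and that $[m]$ has counts $\mathbf p\le\mathbf n$. These data determine its functional $\Lambda_{c,\mathbf p}$. They also determine the product $\mu_{c,\mathbf p}$ of the leading variables in (2) that belong to $m$. In multi-index notation, let $T_0(\mathbf 0,\mathbf k)=[\mathbf k=\mathbf 0]$ and
$$T_m(\mathbf p,\mathbf k)=\sum_{c:\,p_c>0}\ \sum_{\mathbf i\le\mathbf k}\ \sum_{|\mathbf j|\le dn}\binom{\mathbf k}{\mathbf i}\frac{\Lambda_{c,\mathbf p}\big(\mu_{c,\mathbf p}\mathbf A_c^{\mathbf i}\mathbf B_c^{\mathbf j}\big)}{\mathbf j!}\;T_{m-1}(\mathbf p-\mathbf e_c,\ \mathbf k-\mathbf i+\mathbf j),\tag{4}$$
where $\mathbf e_c$ is a unit vector.

**Lemma 3.** *The colourings with counts $\mathbf n$ contribute exactly $T_n(\mathbf n,\mathbf 0)$ to (2).*

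### 4.3 ALGORITHM FOR WFOMI

**Algorithm 1:** WFOMI$(\Delta,w,n)$

```
total = 0;
forall colour count vectors N with |N| = n do
    initialise T_0;
    for m = 1, ..., n do
        compute T_m(p,k) by Eq. (4) for all p ≤ N with |p| = m
        and all k with |k| ≤ (n-m)dn;
    total += T_n(N,0);
return total;
```

Every integral in the algorithm has fixed dimension.

**Theorem 1.** *Let $(\Delta,w)$ be a fixed tame theory, possibly with cardinality constraints. If its weights are polynomial, then $\mathrm{WFOMI}(\Delta,w,n)$ can be computed exactly in time polynomial in $n$. If they are separable rational, it can be computed to absolute error $2^{-\ell}$ in time polynomial in $n$ and $\ell$.*

Conjoining a query sentence preserves tameness, so the theorem covers both the numerator and the denominator of a query probability.

If every function term in a weight takes exactly the arguments of the weighted predicate, then $D(M)$ has no arcs. This uncoupled case of Theorem 2 of Feldstein and Belle [2021], for two variables and weights without poles on the ranges, is thus the simplest case of Theorem 1. The first three rows of Table 1 are further cases.

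## 5 WHEN IS LIFTING IMPOSSIBLE?

A theory that is not tame can be easy by accident. For example, if $R$ is forced to be complete and has weight $b(x)b(y)$, the integrand factors. We therefore ask whether tractability survives further modelling.

**Definition 3** (Base theories and refinements)**.** *A* base theory *$(\Gamma,w)$ has an order-free, function-free sentence $\Gamma$. Some of its binary predicates $R_i$ have weights*
$$w(R_i(x,y))=f_i(a_i(x),b_i(y)),\qquad f_i\in\mathbb Q[s,t].$$
*The symbols $a_i,b_i$ range over $[0,1]$ and need not be distinct. All other literals have weight 1.*

*A* refinement *is a theory*
$$\Gamma\wedge\bigwedge_i\forall x\forall y\,\big(P_i(x,y)\to R_i(x,y)\big)\wedge\Phi,$$
*possibly with cardinality constraints. Here the $P_i$ are fresh and $\Phi$ is any sentence of Section 2.1. Each $P_i$ takes over the weight of $R_i$, and all other literals have weight 1.*

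Forcing $P_i=R_i$ recovers the base theory.

The lower bound passes through a special kind of theory. In a *bipartite theory for* $F\in\mathbb Q[s,t]$, the domain is partitioned into sets $A$ and $B$ of prescribed sizes, and each element has one attribute $a\in[0,1]$. One predicate $E\subseteq A\times B$ has weight $F(a(x),a(y))$, and all other literals have weight 1. The order, SMT atoms and cardinality constraints are permitted.

**Lemma 4.** *Tameness of base theories is decidable. If a base theory is not tame, there is a polynomial $F$, depending on both variables, such that every bipartite theory for $F$ reduces in polynomial time to a refinement.*

**Lemma 5.** *For every $F\in\mathbb Q[s,t]$ depending on both variables, some bipartite theory for $F$ has $\#P_1$-hard WFOMI.*

To prove Lemma 5, we extract the linear part of $F$ at a point. Integration then gives each element the factorial of a degree. Interpolating to a negative population size turns these factorials into exact degree constraints, which force a grid.

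**Theorem 2.** *If a base theory is tame, every refinement of it has polynomial-time WFOMI. Otherwise some refinement of it has $\#P_1$-hard WFOMI. It is decidable which case holds.*

In particular, on an unconstrained predicate, every nonconstant polynomial $f(a(x),b(y))$ has a hard refinement, even when $a=b$.

The order is used to obtain hardness for every non-tame base theory. Hard theories also exist without it.

**Proposition 1.** *There is a two-variable theory without order, counting quantifiers or cardinality constraints whose WFOMI is $\#P_1$-hard when the constant weights are part of the input. Its nonconstant weights all have the form $w(Q(x,y))=\pm c(x)$, for one of two function symbols $c$.*

Each of these weights contains a single function term, so it meets the literal wording of Lemma 3 of Feldstein and Belle [2021]. Unless $\#P_1\subseteq FP$, that condition alone does not make every two-variable theory tractable.

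## 6 RELATED WORK

The closest work is Feldstein and Belle [2021]. Their theorem concerns compiled circuits, which may also arise outside the two-variable fragment. Our results concern two-variable theories only. Choi et al. [2010] lift continuous models with Gaussian potentials, and de Salvo Braz and O'Reilly [2017] give lifting rules modulo theories. The liftability theorems of Kuželka [2021] and Tóth et al. [2026] have no real attributes shared between literals. Beame et al. [2015] proved $\#P_1$-hardness with three variables, and Kuang et al. [2025] proved it with two linear orders.

Several ingredients are borrowed. The sweep along the order and the definition of successors follow Tóth and Kuželka [2023]. The signed treatment of witnesses follows Van den Broeck et al. [2014], and the interpolation for cardinalities follows Kuželka [2021]. Changing the types of unneeded pairs is standard in two-variable model theory [Grädel et al., 1997]. Writing a product over pairs as an exponential is familiar from the enumeration of regular graphs [Gessel, 1990]. The lower bounds use Watson's lemma, Richardson extrapolation, Andréief's determinant argument, and the uniqueness of a 0–1 matrix with staircase margins [Ryser, 1957]. We prove the forms of these that we need.

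## 7 CONCLUSION

In two-variable theories, coupled polynomial weights can be integrated in polynomial time whenever the digraphs $D(M)$ omit an oriented bipartite graph. For base theories and their refinements this condition is exact, unless $\#P_1\subseteq FP$.

The degree of the running time depends on the theory and can be large, and we have not implemented the algorithm. We have not determined whether Theorem 2 holds for order-free refinements. Nor do we treat denominators that mix two individuals, such as $1+a(x)+b(y)$.

## A PROOFS FOR SECTION 4

### A.1 CHANGING THE TYPES OF PAIRS

**Lemma 6.** *In a model of (1), let $X,Y$ be disjoint sets of $t>2Kh^2$ elements each, of 1-types $\sigma$ and $\sigma'$. Assume that $X$ precedes $Y$ or that the sentence is order-free. Then there are $X'\subseteq X$ and $Y'\subseteq Y$ of size $h$ such that every element satisfying $W_i$ has $k_i$ witnesses for $i$ through pairs outside $X'\times Y'$. Giving the pairs in $X'\times Y'$ arbitrary free 2-types yields another model.*

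*Proof.* For each element $u$ and each $i$ with $W_i(u)$, reserve the pairs joining $u$ to $k_i$ of its $i$-witnesses. At most $2Kt$ reserved pairs lie in $X\times Y$. For uniformly random $h$-subsets $X',Y'$, the expected number in $X'\times Y'$ is at most $2Kh^2/t<1$. Some choice therefore has none.

Give each pair in $X'\times Y'$ its new type and attribute values from the cell of that type. No 1-type changes. Free types are allowed, so $\psi$ still holds. Reserved witnesses remain, and no element with $\neg W_i$ gains an $i$-witness. ∎

**Proof of Lemma 1.** Let $H$ be an omitted oriented bipartite graph with sides of size at most $h$, and put $t=2Kh^2+1$. Suppose that $u<v$ have a two-sided pair $(\sigma,\sigma')$ and that neither is extreme. Then the first $t$ elements of type $\sigma$ precede the last $t$ elements of type $\sigma'$.

Apply Lemma 6 and place the sides of $H$ in $X'$ and $Y'$. For each arc of $H$, give its pair a free type that reads its tail. The resulting model $M$ has $H\subseteq D(M)$, a contradiction. ∎

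### A.2 PROOF OF LEMMA 2

For a 1-type $\sigma$, let $\omega_\sigma$ be the product of the weights of its literals. For a 2-type $\tau$, let $\omega_\tau$ be the corresponding product, integrated over the cell of $\tau$. By separability, $\omega_\tau$ is a polynomial in the attributes of the two endpoints and in the reciprocals of finitely many one-element denominators. We include a variable in $\mathbf X$ for each such attribute and reciprocal.

The truth of (1) depends only on the types of the elements and pairs. The attribute values realising given types form the product of their cells. So WFOMI is the sum, over type assignments satisfying (1), of the integral of $\prod\omega_\sigma\prod\omega_\tau$ over the cells of the elements.

*Colours.* Let $N_i$ be the number of $i$-witnesses of an element of type $\sigma$. Since $[N_i\ge k_i]=1-[N_i<k_i]$, the indicator of its counting constraints is
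$$\sum_J\epsilon(\sigma,J)\prod_{i\in J}[N_i<k_i],\qquad \epsilon(\sigma,J)=(-1)^{|\{i\in J:\ W_i\in\sigma\}|}.\tag{5}$$
Here $J$ ranges over the subsets of $[q]$ that contain every $i$ with $\neg W_i\in\sigma$. A colour is a triple $c=(\sigma,J,e)$, where $e\in\{0,1\}$ claims whether the element is extreme.

*Pair factors.* Let $\mathbf Z=(Z_0,\dots,Z_q)$. For colours $c=(\sigma,J,e)$ and $c'=(\sigma',J',e')$, let $J_\tau\subseteq J$ and $J'_\tau\subseteq J'$ be the indices for which $\tau$ gives a witness to $x$ and to $y$ respectively. Put
$$\tilde r_{cc'}(u,v)=Z_{0,u}^{e'}\,Z_{0,v}^{e}\sum_{\tau\text{ allowed}}\omega_\tau\prod_{i\in J_\tau}Z_{i,u}\prod_{i\in J'_\tau}Z_{i,v}.$$
There is one exception: if $e=e'=0$ and $(\sigma,\sigma')$ is two-sided, put $\tilde r_{cc'}=0$.

Let $\rho_{cc'}$ be the value of $\tilde r_{cc'}$ at $\mathbf Z_u=\mathbf Z_v=\mathbf 0$. It is zero unless $e=e'=0$ and $(\sigma,\sigma')$ is not two-sided. In that case only free types contribute to it, and there is an endpoint that none of them reads. So $\rho_{cc'}$ is always a function of the attributes of one endpoint.

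Add a variable $Y_{cc'}$ to $\mathbf X$ to stand for this function, even if the function is zero. Define $r_{cc'}=Y_{cc'}+\tilde r_{cc'}-\rho_{cc'}$, with $Y_{cc'}$ taken at that endpoint. This gives property 1.

*Functionals.* Whether $u$ is extreme is determined by $c(u)$ and the colour counts of $[u]$ and $[n]$. If its claim $e$ is wrong, let $\Lambda_u=0$.

Otherwise, let $\Lambda_u$ vanish on monomials with $\deg Z_0>2t\gamma$, or with $\deg Z_i\ge k_i$ for some $i\ge1$. On any other monomial, it sets $\mathbf Z_u=\mathbf 1$, substitutes the intended functions for $\mathbf X_u$, multiplies by $\epsilon(\sigma,J)\omega_\sigma$, and integrates over the cell of $\sigma$. Properties 2 and 3 hold with $d=K+2t\gamma$.

*Correctness.* Only colourings with correct claims contribute. There are at most $2t\gamma$ extreme elements, so the bound on $Z_0$ removes nothing. The other degree bounds implement (5). By Lemma 1, the exceptional zero factors remove only assignments of 1-types that occur in no model. This proves (2). ∎

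### A.3 PROOF OF LEMMA 3

Work with polynomials in the $\mathbf Z$-variables whose coefficients are Laurent polynomials in the $\mathbf X$-variables. Let $\mathcal I$ be the ideal generated by the monomials of degree $d+1$ in a single tuple $\mathbf Z_u$. The functional $\bigotimes_u\Lambda_u$ vanishes on $\mathcal I$.

Every term of $s_{cc'}(u,v)$ contains a variable of $\mathbf Z_u$ or $\mathbf Z_v$, so $s_{cc'}(u,v)^{2d+1}\in\mathcal I$. Hence (3) is the exact logarithm of $1+s_{cc'}$ modulo $\mathcal I$. Write $\mathbf S_m=\sum_{u\le m}\mathbf A_{c(u)}(u)$, and let $\mu_v$ be the product of the leading variables that belong to $v$. Then
$$\prod_{u<v}r_{c(u)c(v)}(u,v)\equiv\prod_v\mu_v\exp\big(\mathbf S_{v-1}\cdot\mathbf B_{c(v)}(v)\big)\pmod{\mathcal I}.$$
Every term of each exponent contains a $\mathbf Z$-variable, so its powers above $dn$ lie in $\mathcal I$. We may therefore replace the $v$-th factor by
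$$E_v=\mu_v\sum_{|\mathbf j|\le dn}\mathbf S_{v-1}^{\mathbf j}\,\mathbf B_{c(v)}(v)^{\mathbf j}/\mathbf j!\,.$$

We claim that
$$T_m(\mathbf p,\mathbf k)=\sum_{c:[m]\to C\text{ with counts }\mathbf p}\Big(\bigotimes_{u\le m}\Lambda_u\Big)\big(\mathbf S_m^{\mathbf k}E_1\cdots E_m\big).$$
This holds for $m=0$. For the induction step, expand $E_m$ and expand $\mathbf S_m^{\mathbf k}=(\mathbf S_{m-1}+\mathbf A_{c(m)}(m))^{\mathbf k}$ by the binomial theorem. The variables of element $m$ then occur only in $\mu_m\mathbf A^{\mathbf i}\mathbf B^{\mathbf j}$, and the remaining power of $\mathbf S_{m-1}$ is $\mathbf k-\mathbf i+\mathbf j$. This gives (4). Taking $m=n$ and $\mathbf k=\mathbf 0$ proves the lemma. ∎

### A.4 PROOF OF THEOREM 1

First suppose that there are no cardinality constraints. Algorithm 1 is correct by Lemmas 2 and 3. Its tables contain all the entries needed, since each step of (4) raises $|\mathbf k|$ by at most $dn$. All index vectors have fixed length and entries $O(n^2)$. For each of polynomially many $\mathbf n$, the algorithm thus multiplies a vector by $n$ matrices of polynomial size.

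For polynomial weights, the matrix entries require integrals of rational polynomials, of degree $O(n^2)$ in a fixed number of variables, over fixed rational polytopes. Triangulating and integrating monomial by monomial computes these exactly in polynomial time. The matrix products also have polynomial bit complexity.

For separable rational weights, let $Q$ be a denominator and let $B\ge\max Q^2$ be rational. The series
$$\frac1Q=\frac QB\sum_{j\ge0}\Big(1-\frac{Q^2}{B}\Big)^j$$
converges geometrically and uniformly on the ranges. So the coefficients of each $\omega_\tau$, and then the matrix entries, can be computed to $\ell'$ bits in time polynomial in $n$ and $\ell'$. The entries have absolute value at most $2^{\mathrm{poly}(n)}$. The $n$ multiplications therefore amplify errors by at most $2^{\mathrm{poly}(n)}$, and $\ell'=\ell+\mathrm{poly}(n)$ suffices.

Finally, for each predicate $P$ under a cardinality constraint, multiply $w(P)$ by a parameter $\zeta_P$. This changes only numerical coefficients in the construction. The unconstrained WFOMI is a polynomial of degree at most $n^2$ in each of a fixed number of parameters. Evaluate it for $\zeta_P\in[n^2+1]$ and interpolate the required coefficient. This amplifies errors by at most another $2^{\mathrm{poly}(n)}$. ∎

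## B PROOFS FOR SECTION 5

### B.1 PROOF OF LEMMA 4

Put $\Gamma$ in the form (1). Call $(\sigma,\sigma')$ *large* if for every $t$ some model has disjoint sets of $t$ elements of type $\sigma$ and $t$ elements of type $\sigma'$.

*Step 1: the theory is not tame if and only if some two-sided pair is large.* Given such a pair, Lemma 6 realises every oriented bipartite graph, as in the proof of Lemma 1.

Conversely, orient $K_{h,h}$ uniformly at random. Fix sets $X,Y$ of size at least $h/\gamma$ on opposite sides. By Hoeffding's inequality, the probability that one direction has fewer than $h^2/(4\gamma^2)$ arcs between them is at most $2e^{-h^2/(8\gamma^2)}$. There are at most $4^h$ choices of $X,Y$. So for large $h$, some orientation has that many arcs in both directions for all such $X,Y$.

If the theory is not tame, this orientation occurs in some $D(M)$. Choose $X$ and $Y$ so that each has a single 1-type, say $\sigma$ and $\sigma'$. A pair that is not free gives an $i$-witness to an endpoint with $\neg W_i$, so there are at most $2Kh$ such pairs between $X$ and $Y$. For large $h$, each direction therefore has an arc on a free pair, and $(\sigma,\sigma')$ is two-sided. Some pair arises for infinitely many $h$, and that pair is large.

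*Step 2: decidability and model size.* Add unary predicates that mark disjoint sets of types $\sigma$ and $\sigma'$. By Fact 3, the triples consisting of their two sizes and $n$ form an effectively computable semilinear set. The pair is large exactly when, in some component $\mathbf v_0+\mathbb N\mathbf v_1+\dots+\mathbb N\mathbf v_j$, the first two coordinates of $\mathbf v_1+\dots+\mathbf v_j$ are positive. Tameness is therefore decidable. The vector $\mathbf v_0+t(\mathbf v_1+\dots+\mathbf v_j)$ also shows that a large pair has sets of size $t$ in a model of size $O(t)$.

*Step 3: the polynomial $F$.* Fix a large two-sided pair. Choose free types $\tau,\tau'$ with literals $l\in\tau$ reading $x$ and $l'\in\tau'$ reading $y$. Both are positive literals of predicates $R_i$. Let $\hat l,\hat l'$ be the corresponding literals of the $P_i$.

- If one of them reads both endpoints, use that literal and its type for both choices. Its weight is a polynomial $F(s,t)$ in one attribute of $x$ and one attribute of $y$. We represent $E(x,y)$ by $\hat l$.
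- Otherwise their weights are nonconstant polynomials $h_1(s)$ and $h_2(t)$. Put $F=h_1(s)+h_2(t)$. We require exactly one of $\hat l,\hat l'$ on each pair in $E$. Summing over the two options gives the weight $F$.

In both cases $F$ depends on both variables.

*Step 4: the refinement.* Given a bipartite theory $\Theta$ for $F$, let $\Phi$ contain the definitions of the normal-form predicates and state the following.

1. $A$ and $B$ are disjoint sets of elements of types $\sigma$ and $\sigma'$.
2. $\Theta$ holds on $A\cup B$, using the attribute $s$ on $A$ and the attribute $t$ on $B$. Its predicates are fresh and are false elsewhere.
3. $E$ is represented as in Step 3, and no other atom of any $P_i$ is true.
4. A pair in $A\times B$ has type $\tau'$ if $\hat l'$ holds on it, and type $\tau$ otherwise.
5. Every element with $W_i$ has $k_i$ witnesses for $i$ through pairs outside $A\times B$.

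Fix $A$, $B$ and the $P_i$, and count the models of $\Gamma$ that satisfy conditions 1, 4 and 5. By condition 5 and freeness, switching pairs in $A\times B$ between $\tau$ and $\tau'$ preserves being a model. So this count does not depend on the $P_i$. Since $\Gamma$ is order-free, it is a number $\phi(n,n_A,n_B)$ that depends only on $n$ and the sizes $n_A,n_B$ of $A,B$. Unused attributes integrate to 1. Hence the WFOMI of the refinement is
$$\binom{n}{n_A+n_B}\,\phi(n,n_A,n_B)\,\mathrm{WFOMI}(\Theta,n_A+n_B).$$

Theorem 1 with constant weights computes $\phi$, after division by the number of choices of $A$ and $B$. Let $h=\max(n_A,n_B,1)$. By Step 2 and Lemma 6, $\phi>0$ for some $n=O(h^2)$. Find such an $n$ by trial, query the refinement, and divide. ∎

### B.2 PROOF OF LEMMA 5

*Step 1: local coordinates.* Choose nondegenerate rational intervals $I_0,J_0\subseteq[0,1]$ such that neither partial derivative of $F$ vanishes on $I_0\times J_0$. Let $s_0,t_0$ be their left endpoints. Let $F_0,\alpha,\beta$ be the values of $F,\partial_sF,\partial_tF$ at $(s_0,t_0)$. Define the polynomials
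$$g_A(s)=\int_{J_0}F(s,t)\,dt,\qquad g_B(t)=\int_{I_0}F(s,t)\,ds.$$
The partial derivatives have constant sign, so $g_A'(s_0)$ and $g_B'(t_0)$ are nonzero. The maps
$$s\mapsto\frac{g_A(s)-g_A(s_0)}{g_A'(s_0)},\qquad t\mapsto\frac{g_B(t)-g_B(t_0)}{g_B'(t_0)}\tag{6}$$
therefore have local inverses $\chi_A,\chi_B$. These are holomorphic near a closed disc $|\xi|\le r$ and have derivative 1 at 0.

Choose $0<\delta_A,\delta_B\le r/2$ so that $I=\chi_A([0,\delta_A])$ and $J=\chi_B([0,\delta_B])$ are subintervals of $[0,1]$ with rational endpoints. Fix a rational $\delta$ with $0<\delta\le\min(\delta_A,\delta_B)$.

*Step 2: the theory.* Take an instance of Fact 1 with side $k$, and let $m=k^2$ and $0\le N\le2m^2$. The elements are of two kinds, *core* elements and *leaves*. The core has four classes, $U,V'\subseteq A$ and $V,U'\subseteq B$. In increasing order, the core spells the word
$$(UU')^k\,(UU'VV')^{m-k}\,(VV')^k\,U'^N\,V'^N.$$
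It has $\nu=4m+2N$ elements. Write $U=\{u_1<\dots<u_m\}$ and $V=\{v_1<\dots<v_m\}$.

A fixed sentence with cardinality constraints enforces this word. It marks five consecutive segments, prescribes their sizes, and constrains first letters and successive letters in each. The successor relation on a marked set is definable: it is the unique subrelation of $<$ in which all but the last element have exactly one successor and all but the first have exactly one predecessor.

A binary predicate is required to be a bijection $\pi:U\to V$. Each $u\in U$ carries a tile and a bit, and $\pi(u)$ carries the same label. We impose three conditions.

- The elements $u_1,\dots,u_k$ carry the prescribed first row, and among them only $u_k$ has bit 1.
- For $i\le m-k$, the elements $v_i$ and $u_{i+k}$ have equal bits and vertically compatible tiles. These are exactly the pairs in which a $V$-element immediately follows a $U$-element within $U\cup V$.
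- If $i<m$ and $u_i$ has bit 0, the tiles of $u_i$ and $u_{i+1}$ are horizontally compatible.

Let $\theta(\pi)$ be the number of valid labellings. It does not depend on $N$. For $\pi_0:u_i\mapsto v_i$, the labellings list the tilings row by row. So $\theta(\pi_0)$ is the number we want.

Let $G_\pi$ be the graph with the following edges:

- all $uv$ with $u\in U$, $v\in V$ and $v\ne\pi(u)$;
- all $uu'$ with $u\in U$, $u'\in U'$ and $u<u'$;
- all $vv'$ with $v\in V$, $v'\in V'$ and $v<v'$.

Every edge joins $A$ to $B$, and there are $\kappa=2m^2+2mN$ edges. On the core, $E$ is a subset of $G_\pi$, and a cardinality constraint fixes $j=|G_\pi\setminus E|$. SMT atoms confine the core attributes to $I$ on $A$ and to $J$ on $B$.

For each of the four core classes there is a class of leaves on the opposite side, with prescribed sizes $L_1,\dots,L_4$. Each leaf lies on exactly one $E$-edge, which joins it to its core class. Leaf attributes lie in $I_0$ on $A$ and in $J_0$ on $B$. The positions of the leaves are unrestricted and contribute a known multinomial factor, which we divide out. All remaining auxiliary predicates are uniquely determined.

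*Step 3: moments.* Write $a_z$ for the attribute of a core element $z$. Let $\Sigma_i$ be the sum of $g_A(a_z)$ or $g_B(a_z)$, according to side, over the $i$-th core class. Summing over the neighbour of a leaf and integrating its attribute gives a factor $\Sigma_i$. Multiplying the oracle answers by $(-F_0)^j$ and summing over $j$ therefore gives
$$\int Q\cdot\Sigma_1^{L_1}\cdots\Sigma_4^{L_4}\,d\mathbf a,\qquad Q=\sum_\pi\theta(\pi)\prod_{zz'\in G_\pi}\big(F(a_z,a_{z'})-F_0\big),\tag{7}$$
where each edge is written with $z\in A$.

Substitute $a_z=\chi_z(\xi_z)$, where $\chi_z$ is $\chi_A$ or $\chi_B$ according to side. Then $Q\,d\mathbf a$ becomes $\Psi(\boldsymbol\xi)\,d\boldsymbol\xi$ on a box $\mathcal B$ whose sides are $[0,\delta_A]$ or $[0,\delta_B]$. The function $\Psi$ is holomorphic on the polydisc of radius $r$. It is bounded there by a computable $C_0=2^{\mathrm{poly}(m)}$, since each edge factor and each $\chi_z'$ is bounded by a constant.

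Let $\Psi=\sum_j\Psi_j$ be the expansion into homogeneous parts. Then $\Psi_j=0$ for $j<\kappa$, and
$$\Psi_\kappa=\sum_\pi\theta(\pi)\prod_{zz'\in G_\pi}(\alpha\xi_z+\beta\xi_{z'}).$$

For an integer $c\in[\kappa+1]$, put $c_z=1$ on $U\cup V$ and $c_z=c$ on $U'\cup V'$. By (6), $\mathbf c\cdot\boldsymbol\xi$ is a rational affine function of $\Sigma_1,\dots,\Sigma_4$. So (7) yields the moments $\int_{\mathcal B}\Psi\,(\mathbf c\cdot\boldsymbol\xi)^L$. By truncating the exponential series, we can compute
$$\mathcal L(\lambda)=\int_{\mathcal B}\Psi\,e^{-\lambda\mathbf c\cdot\boldsymbol\xi}\,d\boldsymbol\xi$$
to polynomially many bits in polynomial time, for rational $\lambda>0$ with polynomially bounded numerator and denominator.

*Step 4: the leading coefficient.* Put $I_j=\int_{\mathbb R_{\ge0}^\nu}\Psi_j\,e^{-\mathbf c\cdot\boldsymbol\xi}\,d\boldsymbol\xi$. We show how to compute $I_\kappa$ exactly.

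Let $S=\sum_z\xi_z$ and $h\ge\kappa$. Cauchy's estimate for $\zeta\mapsto\Psi(\zeta\boldsymbol\xi)$ gives $|\Psi_j(\boldsymbol\xi)|\le C_0(\|\boldsymbol\xi\|_\infty/r)^j$. There are two regions of the nonnegative orthant.

- Inside $\mathcal B$ we have $\|\boldsymbol\xi\|_\infty\le r/2$, so the terms with $j>h$ sum to at most $2C_0(S/\delta)^{h+1}$ in absolute value.
- Outside $\mathcal B$ we have $S\ge\delta$, so each term with $j\le h$ is at most $C_0(S/\delta)^{h+1}$ in absolute value.

Thus on the whole orthant
$$\Big|\mathbf 1_{\mathcal B}\Psi-\sum_{j\le h}\Psi_j\Big|\le(h+2)\,C_0\,(S/\delta)^{h+1}.$$
We have $\mathbf c\cdot\boldsymbol\xi\ge S$ and $\int S^{h+1}e^{-\lambda S}\,d\boldsymbol\xi=\lambda^{-\nu-h-1}(\nu+h)!/(\nu-1)!$. With $P(y)=\sum_{j=\kappa}^hI_j\,y^{j-\kappa}$, homogeneity now gives
$$\big|\lambda^{\nu+\kappa}\mathcal L(\lambda)-P(1/\lambda)\big|\le\lambda^\kappa(h+2)\,C_0\Big(\frac{\nu+h}{\delta\lambda}\Big)^{h+1}.\tag{8}$$

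Let $\lambda_0=\lceil4(h+1)(\nu+h)/\delta\rceil$. Since $\deg P\le h$, its difference of order $h+1$ vanishes, so
$$I_\kappa=P(0)=\sum_{i=1}^{h+1}(-1)^{i-1}\binom{h+1}{i}P(i/\lambda_0).$$
Apply (8) at each $\lambda=\lambda_0/i$, where its last factor is at most $4^{-h-1}$. We obtain $I_\kappa$ with error at most $\lambda_0^\kappa(h+2)C_02^{-h-1}$. The logarithm of $\lambda_0$ is $O(\log(\nu+h))$, so a polynomially large $h$ gives any prescribed polynomial number of bits.

To expand $\Psi_\kappa$, assign each edge of $G_\pi$ to one of its endpoints. If $z$ receives $d_z$ edges, then
$$I_\kappa=\sum_\pi\theta(\pi)\sum_{\text{assignments}}\alpha^{\sum_{z\in A}d_z}\,\beta^{\sum_{z\in B}d_z}\prod_z\frac{d_z!}{c_z^{\,d_z+1}}.\tag{9}$$
If $q_0$ is a common denominator of $\alpha$ and $\beta$, then $q_0^\kappa c^{\kappa+\nu}I_\kappa$ is an integer. Rounding therefore recovers $I_\kappa$ exactly.

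*Step 5: exact degrees.* By (9), $c^{2m+2N}I_\kappa$ is a polynomial of degree at most $\kappa$ in $1/c$. Interpolate its constant term. This keeps exactly the assignments that give no edge to $U'\cup V'$.

In such an assignment, $z\in\{u_i,v_i\}$ receives all of its $m-i+1+N$ edges to $U'\cup V'$. It also receives some number $o_z$ of the edges between $U$ and $V$. Put $e_z=o_z+m-i+1$, so that $\sum_{z\in U\cup V}e_z=2m^2$. Dividing the constant term by $(\alpha\beta)^{mN}N!^{2m}$ gives
$$\Xi(N)=\sum_\pi\theta(\pi)\sum_{o}\alpha^{\sum_Ue_z}\,\beta^{\sum_Ve_z}\prod_{z\in U\cup V}(N+1)(N+2)\cdots(N+e_z).$$
The inner sum is over assignments of the edges between $U$ and $V$, and its range does not depend on $N$. So $\Xi$ is a polynomial of degree at most $2m^2$. We know it at $N=0,\dots,2m^2$, and can therefore evaluate it at $N=-m-1$.

At that point, a term vanishes if some $e_z>m$. There are $2m$ numbers $e_z$ with sum $2m^2$, so in every surviving term they all equal $m$. Equivalently,
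$$o_{u_i}=o_{v_i}=i-1\qquad(1\le i\le m).\tag{10}$$

*Step 6: only $\pi_0$ survives.* By (10), neither $u_1$ nor $v_1$ receives an edge. So $u_1v_1$ is not an edge, and $\pi(u_1)=v_1$. Every other element of $U\cup V$ then has exactly one edge to $\{u_1,v_1\}$ and must receive it. Deleting $u_1$ and $v_1$ leaves the same conditions with $m-1$ in place of $m$.

By induction, $\pi=\pi_0$ and each edge $u_iv_j$ goes to the endpoint with the larger index. This assignment does satisfy (10). Hence
$$\Xi(-m-1)=(\alpha\beta)^{m^2}\,m!^{2m}\,\theta(\pi_0).$$
We have computed the number of tilings with polynomially many oracle calls of polynomial size. Fact 1 completes the proof. ∎

### B.3 PROOF OF THEOREM 2

In a model of a refinement we have $P_i\subseteq R_i$. Its digraph is therefore a subgraph of the digraph of the underlying model of the base theory. So refinements of a tame base theory are tame, and Theorem 1 applies. If the base theory is not tame, Lemmas 4 and 5 give a hard refinement. Decidability is part of Lemma 4. ∎

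### B.4 PROOF OF PROPOSITION 1

Let $c$ range over $[0,1]$. Require $T$ to be a tournament, and set $w(T(x,y))=c(x)$. For each arc $T(u,v)$, require exactly one of $Q(u,v)$ and $Q'(v,u)$, and make $Q$ and $Q'$ false elsewhere. Set $w(Q(x,y))=c(x)$ and $w(Q'(x,y))=-c(x)$. Negative literals have weight 1. These are two-variable conditions without counting.

Let $d_u$ be the out-degree of $u$ in $T$. Summing over $Q,Q'$ and integrating gives
$$\int\prod_uc(u)^{d_u}\prod_{(u,v)\in T}\big(c(u)-c(v)\big)\,d\mathbf c=\pm\det\Big[\frac1{d_u+j+1}\Big]_{u\in[n],\ 0\le j<n},$$
because the second product is a Vandermonde determinant up to sign, and we can integrate row by row.

The determinant vanishes unless the out-degrees are distinct, that is, unless $T$ is transitive. For transitive $T$, list the elements by increasing out-degree. The sign is then positive, and the value is the Hilbert determinant $\eta_n=\det[1/(i+j+1)]_{0\le i,j<n}>0$.

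Take the sentence of Fact 2. Replace each of its two order axioms by a copy of this construction with its own function symbol, and define the order predicate as $x=y\vee T(x,y)$. The resulting WFOMI is $\eta_n^2$ times the hard WFOMC, and $\eta_n$ is computable in polynomial time. ∎
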